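# How Much Can Nonlinear Measurements Improve Sparse Error Correction by ℓ₁ Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the largest fraction of gross errors that $\ell_1$ minimization can correct when the measurement functions are chosen freely and the state dimension is large. For linear or differentiable measurements, the limit is the Gaussian threshold $0.2390\ldots$. For measurements that do not collapse distances, but may be discontinuous, we show that the limit is exactly $1/4$. Continuous measurements have a third threshold. We give an exact variational formula for it and prove that it lies between $0.2437$ and $0.2489$. Every smaller fraction is corrected, stably under noise, from a number of Hölder continuous measurements proportional to the dimension. Every Hölder exponent below one already suffices to pass the Gaussian threshold. As a byproduct, we show that high-dimensional topological cubes in Hilbert space contain trees with nearly orthogonal edges of comparable length.

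## I. Introduction

In this paper, we ask whether nonlinearity can be an advantage in sparse error correction. A state $x\in I^m=[0,1]^m$ is observed through
$$y=h(x)+\mathbf e,$$
where $h:I^m\to\mathbb R^n$ and $\mathbf e$ has at most $k$ nonzero entries. We say that $h$ *corrects $k$ errors* if $x$ is always the unique minimizer of $\|y-h(\cdot)\|_1$. Motivated by bad data detection in power networks, Xu, Wang, Cai and Tang [1, Theorem V.2] showed that this happens exactly when every *secant* $w=h(x)-h(x')$, $x\ne x'$, satisfies
$$\|w_K\|_1<\|w_{\overline K}\|_1\qquad\text{for all }|K|\le k. \tag{I.1}$$

In [1], the map $h$ is given by the network and is analyzed through its Jacobians. Condition (I.1), however, involves no derivatives. It is natural to ask which maps satisfy it for the largest $k/n$.

The *threshold* of a class of maps is the limit superior, as $m\to\infty$, of the supremum of $k/n$ over the class, with $n$ unrestricted. Some regularity is needed, since one could map $I^m$ bijectively onto an interval and repeat the result $n$ times. We consider three thresholds:

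- $\rho_{\rm diff}$, for maps that have a Jacobian of rank $m$ at some interior point;
- $\rho_{\rm cont}$, for continuous maps;
- $\rho_{\rm exp}$, for *expanding* maps, meaning that $\|h(x)-h(x')\|_1\ge c\|x-x'\|_\infty$ for some $c>0$.

Let $\tau=\sqrt{2\ln2}$ and $\rho_G=P(|g|>\tau)=0.2390\ldots$, where $g\sim N(0,1)$. We prove that
$$\rho_{\rm diff}=\rho_G,\qquad 0.2437<\rho_{\rm cont}<0.2489,\qquad \rho_{\rm exp}=\tfrac14 .$$
Our main result, Theorem IV.3, identifies $\rho_{\rm cont}$ exactly, as the value of an optimization problem about one real random variable that is revealed gradually.

Dwork, McSherry and Talwar [2] found the threshold $\rho_G$ for Gaussian matrices. Their result was extended to $\ell_p$ decoding in [3] and to sparse states in [4]. The dependence of linear $\ell_1$ regression on the design was studied in [5]. The closest nonlinear result we know is that of Huang, Li and Xu [6], who obtained the thresholds $0.2043$ and $0.1185$ for Gaussian amplitude and intensity measurements. Compared with these works, our upper bounds hold for all maps in a class. To our knowledge, our constructions are also the first for which $\ell_1$ minimization passes $\rho_G$ in high dimension.

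Section II treats differentiable and expanding maps. Section III bounds $\rho_{\rm cont}$ from above by a topological argument, and Section IV constructs measurements that meet the bound. Section V evaluates the resulting formula.

## II. Error Correction for Differentiable and Expanding Measurements

We begin by rewriting (I.1) as an average over coordinates. Put
$$\psi(u)=\min\{|u|,\,2-|u|\},\qquad \Psi(w)=\frac1n\sum_{i=1}^n\psi(w_i).$$
The function $\psi$ is 1-Lipschitz, and $-|u|\le\psi(u)\le1$.

**Lemma II.1.** For every $w\in\mathbb R^n$,
$$\min_{|K|\le k}\big(\|w_{\overline K}\|_1-\|w_K\|_1\big)=\sup_{t>0}\ nt\Big(\Psi(w/t)-\frac{2k}n\Big).\tag{II.1}$$
Suppose that $h$ corrects $k\ge\rho n>0$ errors, and let $0<\eta\le1$. Then each secant $w$ can be assigned a *scale* $t$, an integer power of $1+\eta$, with
$$\Psi(w/t)\ge2\rho-2\eta,\qquad \frac{\|w\|_1}{2n}\le t\le\frac{\|w\|_1}{\rho n}.\tag{II.2}$$

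**Proof.** The sum of the $k$ largest $|w_i|$ is $\inf_{t>0}\{kt+\sum_i(|w_i|-t)_+\}$, and $|u|-2(|u|-t)_+=t\psi(u/t)$. This gives (II.1).

By (I.1), a secant has $\Psi(w/t)>2\rho$ for some $t$. The two terms in the definition of $\psi$ then give $2\rho\le\|w\|_1/(nt)\le2$. Rounding $t$ up to a power of $1+\eta$ therefore changes $\Psi(w/t)$ by at most $2\eta$. ∎

The next statement is really about linear maps. We include it as a benchmark and claim no novelty for it.

**Lemma II.2.** $\rho_{\rm diff}=\rho_G$.

**Proof.** Gaussian matrices correct every fraction below $\rho_G$ [2].

Conversely, let $H$ be a Jacobian of rank $m$. Taking limits in (I.1), every $w$ in its range satisfies $\|w_K\|_1\le\|w_{\overline K}\|_1$ for $|K|\le k$. Following Lewis [7], replace $H$ by $HA$, where $A$ minimizes the sum of the Euclidean row norms subject to $\det A=1$. Rescale so that the nonzero rows are $\lambda_iu_i$, with unit vectors $u_i$, $\lambda_i>0$ and $\sum\lambda_i=1$. Optimality of $A$ gives $\sum\lambda_iu_iu_i^T=\mathrm{Id}/m$.

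Let $z$ be a standard Gaussian vector. For even $f$, the Hermite expansion gives
$$\operatorname{Var}\sum_i\lambda_if(\langle u_i,z\rangle)\le\operatorname{Var}f(g)\sum_{i,j}\lambda_i\lambda_j\langle u_i,u_j\rangle^2=\frac{\operatorname{Var}f(g)}m .$$
Take $w=Hz$ and $K=\{i:|\langle u_i,z\rangle|>\tau\}$. Then $\|w_K\|_1/\|w\|_1\to e^{-\tau^2/2}=1/2$ in probability. By Markov's inequality, $|K|\le(\rho_G+\eta)n$ with probability at least $\eta/(\rho_G+\eta)$. Adding the $\lfloor\eta n\rfloor$ largest remaining coordinates to $K$ raises the ratio to at least $1/2+\eta/2-o(1)$. Hence $k<(\rho_G+2\eta)n$ for large $m$. ∎

Lemma II.2 covers every injective Lipschitz map. The image of such a map has positive $m$-dimensional Hausdorff measure [8, Ch. VII], so the area formula supplies a Jacobian of rank $m$.

**Theorem II.3.** $\rho_{\rm exp}=1/4$, and every smaller fraction is attained with $n=O(m)$.

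**Proof.** Fix a small $\eta>0$ and an integer $B\ge1+1/\eta$. The Gilbert–Varshamov bound gives a code $c:\{0,\dots,B-1\}^m\to\{0,1\}^n$ with relative distance at least $1/2-\eta$ and $n=O(m)$. Fix a base-$B$ expansion of each number in $[0,1]$, let $x^{(j)}$ be the vector of $j$-th digits of $x$, and set
$$h(x)=\sum_{j\ge1}B^{-j}c(x^{(j)}).$$
If the digits of $x$ and $x'$ first differ at position $j$ and $t=B^{-j}$, then $\Psi(w/t)\ge1/2-2\eta$ and $\|x-x'\|_\infty\le Bt$. So $h$ is expanding, and by (II.1) it corrects any $k<(1/4-\eta)n$ errors.

Conversely, let an expanding map correct $k\ge\rho n$ errors, and give $Z=h(I^m)$ the $\ell_1$ metric. For some $r$, a ball of radius $2r$ in $Z$ contains $2^m$ points at mutual distances greater than $r$. Otherwise, each ball of radius $R$ would be covered by $(2^m-1)^j$ balls of radius $2^{-j}R$, whose preimages have diameter $O(2^{-j})$. The preimage of every ball would then be a Lebesgue null set, which is impossible.

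By (II.2), the number of scales among these $2^m$ points is bounded in terms of $\rho$ and $\eta$. Ramsey's theorem gives points $y_1,\dots,y_N$ whose differences all have the same scale $t$, where $N\to\infty$ with $m$. Now
$$\psi(u)\le\operatorname{dist}(u,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos j\pi u}{j^2},$$
and $\sum_{a,b}\cos\xi(u_a-u_b)\ge0$ for all real $\xi$ and $u_a$. Averaging over pairs, as in Plotkin's bound [9], gives
$$\Big(1-\frac1N\Big)(2\rho-2\eta)\le\frac1{N^2}\sum_{a,b}\Psi\Big(\frac{y_a-y_b}t\Big)\le\frac12 .$$
Let $m\to\infty$ and then $\eta\to0$. ∎

## III. Bounding the Threshold for Continuous Measurements

The map in Theorem II.3 uses only the widely separated scales $B^{-j}$. We will show that a continuous map must handle nested configurations at all intermediate scales. The following quantity measures how well that can be done.

**Definition III.1.** A *scheme* of length $T$ is a real random variable $X$ on a finite probability space, together with partitions $\mathcal F_s$, $0\le s<T$, that become finer as $s$ increases. Choose a cell of $\mathcal F_s$ according to its probability and draw two conditionally independent points from it. Let $D_s$ be the difference of their $X$-values. The *value* of the scheme is
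$$\int_0^TE\,\psi(e^sD_s)\,ds,$$
and $V(T)$ is the supremum of the values of all schemes of length $T$.

By Jensen's inequality,
$$F_s(\xi):=E\cos(\xi D_s)=E\,\big|E[e^{\mathrm i\xi X}\mid\mathcal F_s]\big|^2\in[0,1]\quad\text{is nondecreasing in }s.\tag{III.1}$$

### A. Finding Trees in a Topological Cube

In this subsection, all points lie in a real Hilbert space. A finitely supported probability measure $\nu$ has mean $\bar\nu$ and covariance operator $\Sigma_\nu$, and $\|\Sigma_\nu\|$ is the operator norm.

**Lemma III.2.** Given $a,R,\zeta>0$, there is an $M$ with the following property. Any $M$ points with mutual distances in $[a,R]$ contain a subset of at least two points whose uniform distribution $\nu$ has $\|\Sigma_\nu\|\le\zeta$.

**Proof.** Ramsey's theorem gives $q\ge\max\{2,R^2/\zeta\}$ points whose squared distances are within $\zeta$ of one number $b\le R^2$. Their matrix of squared distances is $b(\mathbf 1\mathbf 1^T-\mathrm{Id})+\Xi$, with $\|\Xi\|\le q\zeta$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$. The nonzero eigenvalues of $\Sigma_\nu$ are those of $\Pi(b\,\mathrm{Id}-\Xi)\Pi/(2q)$, so $\|\Sigma_\nu\|\le R^2/(2q)+\zeta/2\le\zeta$. ∎

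Fix an integer $Q$ and a number $\theta>0$. For a set $Z$, let $Z'$ consist of the points $z$ of the Hilbert space with the following property: for any $v_1,\dots,v_Q$ of norm at most $7$, some $y\in Z$ satisfies
$$\tfrac12\le\|y-z\|\le7,\qquad|\langle y-z,v_i\rangle|\le\theta\quad(1\le i\le Q).\tag{III.2}$$
This is a finite analogue of Szlenk's derivation [10].

A *$(\Delta,\delta,M)$-cover* of $Z$ is a family of subsets of diameter at most $\Delta$, with union $Z$, such that each subset of $Z$ of diameter at most $\delta$ meets at most $M$ members.

**Lemma III.3.** If $Z'$ has a $(\Delta,\delta',M')$-cover, then $Z$ has a $(\Delta+5,\delta,M)$-cover, where $\delta>0$ and $M$ depend only on $\delta',M',Q,\theta$.

**Proof.** Put $A=2000Q/\theta^2$, $a=\delta'/2$ and $\delta=\min\{1,a^2/200\}$. Let $M_0$ and $M_1$ be given by Lemma III.2 for the parameters $(1,4,1/A)$ and $(a,6,a^2/(8A))$, respectively. Take a maximal 1-separated set $P\subset Z$. Call $x\in Z$ *crowded* if at least $M_0$ points of $P$ lie within distance $2$ of $x$.

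For each $p\in P$, form the set of uncrowded points within distance $1$ of $p$. These sets cover the uncrowded points and have diameter at most $2$. A set of diameter at most $\delta$ meets fewer than $M_0$ of them.

We next map the crowded points into $Z'$. Let $\mathcal M$ be the convex set of finitely supported probability measures on $Z$ that give mass at most $1/2$ to each open ball of radius $1/2$ in the Hilbert space. Define
$$\mathcal E(x,\nu)=\int\|y-x\|^2d\nu(y)+\|\bar\nu-x\|^2+A\|\Sigma_\nu\|=\operatorname{tr}\Sigma_\nu+2\|\bar\nu-x\|^2+A\|\Sigma_\nu\|.$$
For crowded $x$, Lemma III.2 gives $\inf_{\mathcal M}\mathcal E(x,\cdot)\le4+4+1$. Choose $\nu_x\in\mathcal M$ within $\delta$ of the infimum, and put $z(x)=\bar\nu_x$. Then
$$\operatorname{tr}\Sigma_{\nu_x}\le10,\qquad\|z(x)-x\|\le\sqrt5,\qquad\|\Sigma_{\nu_x}\|\le10/A .$$
By Chebyshev's inequality, a sample $y$ from $\nu_x$ violates (III.2) at $z=z(x)$ with probability at most
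$$\frac12+\frac{10}{49}+\frac{490\,Q}{A\theta^2}<1 .$$
Thus $z(x)\in Z'$. Pulling back the cover of $Z'$ by $z(\cdot)$ covers the crowded points by sets of diameter at most $\Delta+5$.

It remains to bound the multiplicity. Let $S$ be a set of crowded points of diameter at most $\delta$, so that $z(S)$ has diameter at most $6$. Suppose that $z(S)$ contains $M_1$ points that are $a$-separated. Lemma III.2 selects $q\ge2$ of them, $z(x_1),\dots,z(x_q)$, whose covariance $\Sigma_0$ satisfies $A\|\Sigma_0\|\le a^2/8$. Separation gives $\operatorname{tr}\Sigma_0\ge a^2/4$.

Number the points so that $\mathcal E(x_i,\nu_{x_i})$ is largest at $i=1$. The mixture $\nu=\frac1q\sum\nu_{x_i}$ belongs to $\mathcal M$, and
$$\Sigma_\nu=\frac1q\sum_i\Sigma_{\nu_{x_i}}+\Sigma_0,\qquad\|\bar\nu-x_1\|^2=\frac1q\sum_i\|z(x_i)-x_1\|^2-\operatorname{tr}\Sigma_0 .$$
The integral in $\mathcal E$ is linear in $\nu$, and $\mathcal E(x_1,\nu_{x_i})\le\mathcal E(x_i,\nu_{x_i})+12\delta$. Therefore
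$$\mathcal E(x_1,\nu)\le\frac1q\sum_i\mathcal E(x_1,\nu_{x_i})-\frac{a^2}8\le\inf_{\mathcal M}\mathcal E(x_1,\cdot)+13\delta-\frac{a^2}8 .$$
This is impossible, since $13\delta<a^2/8$.

Hence $z(S)$ is a union of fewer than $M_1$ sets of diameter at most $2a=\delta'$, and $S$ meets at most $M_1M'$ of the pulled-back sets. Take $M=M_0+M_1M'$. ∎

The *height* of a vertex in a complete rooted tree is its distance from the leaves below it.

**Theorem III.4.** Given $L,N,\theta$, there is an $m_0$ such that the following holds for $m\ge m_0$. Let $f$ map $I^m$ continuously into a Hilbert space, with the images of opposite faces more than $5L$ apart. Then the complete $N$-ary tree of height $L$ can be placed in the space so that its leaves lie in $f(I^m)$, its edge vectors have norms in $[1/2,7]$, and distinct edge vectors have inner products in $[-\theta,\theta]$.

**Proof.** Let $Q$ be the number of edges, $Z^{(0)}=f(I^m)$ and $Z^{(\ell+1)}=(Z^{(\ell)})'$. Suppose that $Z^{(L)}$ is empty, so that it has a $(0,1,0)$-cover. By Lemma III.3, $Z^{(0)}$ has a $(5L,\delta,M)$-cover with $M$ depending only on $L,N,\theta$.

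By compactness, this cover has finitely many nonempty members, and each point lies in the closures of at most $M$ of them. The preimages of these closures form a finite closed cover of $I^m$ in which no set meets two opposite faces. Lebesgue's covering theorem [8, Ch. IV] states that some point lies in $m+1$ members of any such cover. Hence $Z^{(L)}$ is nonempty when $m\ge M$.

Place the root in $Z^{(L)}$. Add the other vertices one at a time from the top, putting a vertex of height $\ell$ in $Z^{(\ell)}$. At each step, apply (III.2) to the parent, with the earlier edge vectors as the $v_i$. ∎

### B. From Trees to Schemes

We use a Ramsey theorem for trees [11, Lemma 4 of the arXiv version, applied once for each height]. Given $L$, $N$ and a number of colors, there is an $N_0$ with the following property. For every coloring of the pairs of leaves of the complete $N_0$-ary tree of height $L$, there is a complete $N$-ary subtree of height $L$ on which the color of a pair depends only on the height of its last common ancestor.

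**Theorem III.5.** For every $T>0$, $\rho_{\rm cont}\le V(T)/(2T)$.

**Proof.** Fix $0<\rho<\rho_{\rm cont}$ and $0<\eta\le1$. Put
$$\ell_0=\lceil2400/\eta\rceil,\qquad t_*=99\ell_0/\rho,\qquad L=\lceil8t_*e^T\rceil,\qquad N=\lceil800L/\eta\rceil .$$
The number $N_0$ will depend only on these parameters. Take a continuous $h$ that corrects $k\ge\rho n$ errors, with $m$ sufficiently large.

The map $y\mapsto n^{-1/2}(1_{(-\infty,y_i]}-1_{(-\infty,0]})_{i\le n}$ embeds $\mathbb R^n$ in $L_2(\mathbb R)^n$, with squared distances $\|y-y'\|_1/n$. Since $h$ is injective, a large multiple of it satisfies the hypothesis of Theorem III.4, and rescaling does not affect (I.1). Apply that theorem with branching $N_0$ and $\theta=1/(16L^2)$.

Each leaf $a$ gives a point $y_a\in h(I^m)$. Let $A_\ell(a)$ be the sum of the squared lengths of the first $\ell$ edges above $a$. If the last common ancestor of $a$ and $b$ has height $\ell\ge1$, then
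$$\Big|\frac{\|y_a-y_b\|_1}n-A_\ell(a)-A_\ell(b)\Big|\le\frac14,\qquad\frac\ell4\le\frac{\|y_a-y_b\|_1}n\le99\ell .\tag{III.3}$$
Color each pair by the scale of $y_a-y_b$. The number of colors is bounded in terms of $L,\rho,\eta$. For large $N_0$, we can therefore pass to an $N$-ary subtree on which all pairs meeting at height $\ell$ have the same scale
$$t_\ell\in[\ell/8,\ 99\ell/\rho].$$

Choose a coordinate $i$ and a leaf $a$ uniformly, and let $X=(y_a)_i$. Let $\mathcal G_\ell$ be the partition according to $i$ and the ancestor of $a$ at height $\ell$. Let $D^\ell$ be the corresponding difference from Definition III.1, and put $\gamma_\ell(t)=E\psi(D^\ell/t)$.

The two leaves defining $D^\ell$ meet at height exactly $\ell$ with probability $1-1/N$. All remaining pairs have $\Psi((y_a-y_b)/t_\ell)\ge-792$. Thus (II.2) and (III.3) give
$$\gamma_\ell(t_\ell)\ge2\rho-3\eta,\qquad\big|E|D^\ell|-2EA_\ell\big|\le\tfrac12 .$$
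In particular, $E|D^{\ell+1}|-E|D^\ell|\le100$.

Next, use the identities
$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos\xi u}{\xi^2}\,d\xi,\qquad t\psi(u/t)=\frac2\pi\int_0^\infty\frac{(1-\cos\xi u)(1-2\cos\xi t)}{\xi^2}\,d\xi .$$
The second follows from the first, because $t\psi(u/t)=|u|+2t-|u-t|-|u+t|$. By (III.1), $E\cos\xi D^\ell\ge E\cos\xi D^{\ell+1}$ for every $\xi$. Consequently
$$t\,|\gamma_{\ell+1}(t)-\gamma_\ell(t)|\le3\big(E|D^{\ell+1}|-E|D^\ell|\big)\le300 .$$
For $\ell_0\le\ell<L$, we get $\gamma_\ell(t)\ge2\rho-4\eta$ at both $t=t_\ell$ and $t=t_{\ell+1}$. Since $t\gamma_\ell(t)$ is concave in $t$, the same bound holds between these two values.

For $t\in[t_*,t_*e^T]$, let $\ell(t)$ be the least $\ell\ge\ell_0$ with $t_{\ell+1}\ge t$. We have $t_{\ell_0}\le t_*$ and $t_L\ge t_*e^T$. So $\ell(t)$ exists, is nondecreasing in $t$, and satisfies $t_{\ell(t)}\le t\le t_{\ell(t)+1}$.

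The variable $X/(t_*e^T)$, with the partitions $\mathcal F_s=\mathcal G_{\ell(t_*e^{T-s})}$, is then a scheme of value at least $T(2\rho-4\eta)$. Let $\eta\to0$ and $\rho\to\rho_{\rm cont}$. ∎

## IV. Constructing Continuous Measurements that Meet the Bound

We now turn a scheme into measurements. Like Assouad's embedding [12], our map sums rescaled copies of a bounded map, which we build from random Fourier features [13]. Related constructions are used for dimension reduction in [14], [15]. Here we must control the distribution of the coordinates of every secant. We reuse the random coefficients periodically across scales, so that one finite-dimensional estimate covers all scales.

### A. The Measurement Map

**Lemma IV.1.** Let $\mathcal A$ be a family of functions on $\mathbb R^p$ that has a common Lipschitz constant and is totally bounded in the supremum norm. Given $R,\eta>0$, there is an integer $C$ with the following property. For every $d$, some matrix $G$ with $N=Cd$ rows $g_a\in\mathbb R^d$ satisfies $\|G\|\le3\sqrt N$ and
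$$\Big|\frac1N\sum_aF(\langle g_a,v_1\rangle,\dots,\langle g_a,v_p\rangle)-EF(\langle z,v_1\rangle,\dots,\langle z,v_p\rangle)\Big|\le\eta$$
for all $F\in\mathcal A$ and all $v_i$ of norm at most $R$. Here $z$ is a standard Gaussian vector.

**Proof.** Take $G$ standard Gaussian. The norm bound fails with probability at most $e^{-N/2}$. When it holds, both terms are Lipschitz in $(v_1,\dots,v_p)$ with a constant independent of $d$ and $N$. It therefore suffices to obtain accuracy $\eta/2$ on a net of $e^{O(d)}$ choices of $(F,v_1,\dots,v_p)$. For each choice, the average is an $O(N^{-1/2})$-Lipschitz function of $G$ in the Frobenius norm. Gaussian concentration bounds its failure probability by $2e^{-cN}$, and a union bound finishes the proof. ∎

Fix $0<\kappa<1$, $T>0$, numbers $s_0,\dots,s_L\in[0,T]$, and a bounded Lipschitz function $\Phi:\mathbb R^{L+1}\to\mathbb R$. For real $s$, let $(U_{j\ell},U'_{j\ell})$, $j\in\mathbb Z$, $0\le\ell\le L$, be independent Gaussian pairs with standard marginals and correlations
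$$\exp\big(-r_{j\ell}(s)^2/2\big),\qquad r_{j\ell}(s)=e^{(jT+s_\ell-s)/\kappa}.$$
Write $U_j=(U_{j\ell})_\ell$, and define
$$W(s)=\sum_{j\in\mathbb Z}e^{s-jT}\big(\Phi(U_j)-\Phi(U'_j)\big),\qquad\omega(s)=E\psi(W(s)).\tag{IV.1}$$
For $s\in[0,T]$, the $j$-th term has $L_1$ norm at most
$$c_j=C_\Phi\,e^{(1-j)T}\min\{1,e^{(j+1)T/\kappa}\},\qquad C_\Phi=\max\{2\|\Phi\|_\infty,\ 9(L+1)\operatorname{Lip}\Phi\}.$$
These bounds are summable because $\kappa<1$. It follows that $\omega$ is continuous, and shifting $j$ shows that it is $T$-periodic.

**Theorem IV.2.** Let $0<\rho<\frac1{2T}\int_0^T\omega(s)\,ds$. There are $C,\eta>0$ such that, for every $m$, some $h:\mathbb R^m\to\mathbb R^n$ with $n\le Cm$ satisfies
$$\|w\|_1\le2n\|x-x'\|_2^\kappa,\qquad\|w_{\overline K}\|_1-\|w_K\|_1\ge\eta n\|x-x'\|_2^\kappa\tag{IV.2}$$
for all secants $w=h(x)-h(x')$ and all $|K|\le\rho n$.

**Proof.** Choose $\eta$ so that the mean of $\omega$ is at least $2\rho+6\eta$. Choose $Q$ so that the average of $\omega$ over any $Q$ consecutive points with spacing $T/Q$ is at least $2\rho+5\eta$. Choose $J$ with $\sum_{|j|>J}c_j\le\eta$, and put
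$$\Lambda_s(u,u')=\psi\Big(\sum_{|j|\le J}e^{s-jT}\big(\Phi(u_j)-\Phi(u'_j)\big)\Big),\qquad0\le s\le T .$$
By uniform continuity, there is an $\eta'>0$ such that changing the correlations of the Gaussian pairs by at most $\eta'$ changes each $E\Lambda_s(U,U')$ by at most $\eta$.

First apply Lemma IV.1 to the cosine function, with $d=m$ and accuracy $\eta'$. This gives $M=O(m)$ rows $\xi_a$. The unit vectors
$$\phi(x)=M^{-1/2}\big(\cos\langle\xi_a,x\rangle,\ \sin\langle\xi_a,x\rangle\big)_{a\le M}\in\mathbb R^{2M}$$
satisfy $\|\phi(x)-\phi(x')\|_2\le3\|x-x'\|_2$ and
$$\big|\langle\phi(x),\phi(x')\rangle-e^{-\|x-x'\|_2^2/2}\big|\le\eta'\qquad\text{when }\|x-x'\|_2\le e^{(J+1)T/\kappa}.\tag{IV.3}$$

Apply the lemma again to the family $\{\Lambda_s\}$, with $R=1$, accuracy $\eta$ and $d=2M(L+1)(2J+1)$. Split each of the $N=O(m)$ rows of the resulting matrix $G$ into blocks $g_{a,j,\ell}\in\mathbb R^{2M}$, where $j$ is read modulo $2J+1$. For $1\le a\le N$ and $b\in\{0,T/Q,\dots,(Q-1)T/Q\}$, set
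$$Y_{a,b,j}(x)=\Phi\Big(\big(\langle g_{a,j,\ell},\ \phi(e^{(jT+b+s_\ell)/\kappa}x)\rangle\big)_{0\le\ell\le L}\Big),$$
$$h_{a,b}(x)=\sum_{j\in\mathbb Z}e^{-jT-b}\big(Y_{a,b,j}(x)-Y_{a,b,j}(0)\big).$$
The series converges because $\Phi$ is bounded and Lipschitz and $\kappa<1$. There are $n=NQ=O(m)$ coordinates.

Fix $x\ne x'$ and put $t=\|x-x'\|_2^\kappa$. For a given $b$, write $-\ln t=j_0T+b+s$ with $j_0\in\mathbb Z$ and $0\le s<T$. Then
$$\frac{w_{a,b}}t=\sum_je^{s-jT}\big(Y_{a,b,j_0+j}(x)-Y_{a,b,j_0+j}(x')\big).$$
In the $j$-th term, the two arguments of $\phi$ with index $\ell$ are exactly $r_{j\ell}(s)$ apart. Since $\|G\|\le3\sqrt N$, the absolute value of this term, averaged over $a$, is at most $c_j$.

We pass from $\frac1N\sum_a\psi(w_{a,b}/t)$ to $\omega(s)$ in four steps, each costing at most $\eta$.

1. Discard the terms with $|j|>J$.
2. Replace the average over $a$ by the Gaussian expectation, using Lemma IV.1. The remaining indices $(j,\ell)$ use distinct blocks, so the resulting Gaussian pairs are independent.
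3. Replace their correlations by $\exp(-r_{j\ell}(s)^2/2)$, using (IV.3).
4. Restore the terms of (IV.1) with $|j|>J$.

Averaging over $b$ and using the periodicity of $\omega$ gives $\Psi(w/t)\ge2\rho+\eta$. The first inequality of (IV.2) follows from $\psi(u)\le2-|u|$, and the second follows from (II.1). ∎

**Remark.** These measurements also tolerate additive noise. Let $y=h(x)+\mathbf e+v$ with $\|v\|_2\le\epsilon$, where $\mathbf e$ has support $K$ and $|K|\le\rho n$. Let $(\hat x,\hat z)$ solve the mixed program of [1], which minimizes $\|y-h(\hat x)-\hat z\|_1$ subject to $\|\hat z\|_2\le\epsilon$. Comparison with the feasible pair $(x,v)$ gives $\|w_{\overline K}\|_1-\|w_K\|_1\le2\sqrt n\,\epsilon$ for $w=h(x)-h(\hat x)$. Hence
$$\|\hat x-x\|_2\le\Big(\frac{2\epsilon}{\eta\sqrt n}\Big)^{1/\kappa}.$$

### B. The Exact Threshold

**Theorem IV.3.** For every $T>0$,
$$\frac{V(T)-6}{2T}\le\rho_{\rm cont}\le\frac{V(T)}{2T}.$$
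In particular,
$$\rho_{\rm cont}=\lim_{T\to\infty}\frac{V(T)}{2T}.$$
Every $\rho<\rho_{\rm cont}$ is attained by maps satisfying (IV.2) with $n\le Cm$, where $C,\eta,\kappa$ depend only on $\rho$.

**Proof.** The upper bound is Theorem III.5. For the lower bound, take a scheme of value $v>0$. Its partitions change only finitely often, so we may assume that they are right-continuous in $s$.

We first bound $E|X|$. Let $s_*$ be the first time at which $e^sE|D_s|\le2$. The integrand in the value is negative before that time, so $s_*$ exists. For $s<s_*$, replace $\mathcal F_s$ by $\mathcal F_{s_*}$. The new integrand there is at least $-2e^{s-s_*}$, so the new value is at least $v-2$. Now subtract $E[X\mid\mathcal F_0]$ from $X$. This changes no $D_s$, and it gives $E|X|\le E|D_0|\le2$.

Choose $0=s_0<\dots<s_L=T$ so that $\mathcal F_s$ is constant on each $[s_\ell,s_{\ell+1})$. Generate a sample from independent standard Gaussians $U_0,\dots,U_L$. For $\ell<L$, the variable $U_\ell$ selects the cell of $\mathcal F_{s_\ell}$ inside the previously selected cell, and $U_L$ selects the point. Then $X=\Phi(U)$ for some $\Phi$. Moreover, $D_s$ has the law of $\Phi(U)-\Phi(U')$, where $U'$ resamples exactly the coordinates with $s_\ell>s$. By approximation in $L_1$, we may take $\Phi$ bounded and Lipschitz with $E|\Phi(U)|\le2$, at an arbitrarily small cost $\zeta$ in the value.

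Use these data in (IV.1) and let $\kappa\to0$. For $s\in(0,T)$ different from all $s_\ell$, the correlation tends to $1$ if $jT+s_\ell<s$, and to $0$ otherwise. The terms with $j<0$ vanish in the limit, and the term $j=0$ tends in law to $e^sD_s$. Each term with $j\ge1$ has $L_1$ norm at most $4e^{s-jT}$. The bounds $c_j$ for $\kappa=1/2$ dominate those for all smaller $\kappa$. Hence
$$\liminf_{\kappa\to0}\int_0^T\omega(s)\,ds\ \ge\ v-2-\zeta-4\int_0^Te^s\,ds\sum_{j\ge1}e^{-jT}=v-6-\zeta .$$
Theorem IV.2 now gives the lower bound. Taking $T$ large gives the last assertion. ∎

### C. Measurements that Are Almost Lipschitz

The preceding proof uses a small Hölder exponent. The next result shows that the barrier of Lemma II.2 disappears at every exponent below one.

**Theorem IV.4.** For every $0<\kappa<1$, the conclusion of Theorem IV.2 holds with some $\rho>\rho_G$.

**Proof.** Take $L=0$, $s_0=0$ and a small $T$. With $\mathrm{He}_3(u)=u^3-3u$, consider first the unbounded function
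$$\Phi(u)=c\sqrt T\,\big(u-\varepsilon\,\mathrm{He}_3(u)\big),\qquad\varepsilon=T^4 .$$
Put $p(v)=1-\exp(-e^{2v/\kappa}/2)$, $p_j=p(jT-s)$ and $a_j=c\sqrt T\,e^{s-jT}$. Then $W(s)=\Gamma-\varepsilon Y$, where
$$\Gamma=\sum_ja_j(U_j-U'_j),\qquad Y=\sum_ja_j\big(\mathrm{He}_3(U_j)-\mathrm{He}_3(U'_j)\big).$$
All estimates below are uniform in $s$.

The variable $\Gamma$ is Gaussian with variance $\sigma^2=2\sum a_j^2p_j$. Since $e^{-2v}p(v)$ is a Schwartz function, Poisson summation lets us fix $c$ so that $\sigma=1/\tau+O(T^6)$. As $E\psi(g/\tau)=2\rho_G$, we have $E\psi(\Gamma)=2\rho_G+O(T^6)$. Moreover,
$$EY^2=12\sum_ja_j^2\big(1-(1-p_j)^3\big)\le18\sigma^2,\qquad E[Y\mid\Gamma]=\frac2{\sigma^3}\Big(\sum_ja_j^4p_j^3\Big)\mathrm{He}_3(\Gamma/\sigma).$$
The last sum is asymptotic to a positive multiple of $T$. Direct integration gives $E[\psi'(g/\tau)\mathrm{He}_3(g)]=-2\tau^2/\sqrt{2\pi}$. Thus $E[\psi'(\Gamma)Y]\le-c'T$ for some $c'>0$ and all small $T$.

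Because $\psi$ is piecewise linear,
$$|\psi(\Gamma-\varepsilon Y)-\psi(\Gamma)+\varepsilon Y\psi'(\Gamma)|\le2\varepsilon|Y|\cdot1\{\operatorname{dist}(\Gamma,\{0,\pm1\})\le\varepsilon|Y|\}.$$
On the event in the indicator, either the distance is at most $\varepsilon^{2/3}$ or $|Y|\ge\varepsilon^{-1/3}$. Its probability is therefore $O(\varepsilon^{2/3})$. By the Cauchy–Schwarz inequality, the right side has expectation $O(\varepsilon^{4/3})$. We obtain
$$\omega(s)\ge2\rho_G+c'T^5-O(T^{16/3}),$$
so the mean of $\omega$ exceeds $2\rho_G$ for a small fixed $T$.

Finally, clip the argument of $\Phi$ to $[-R,R]$, which makes it bounded and Lipschitz. The increments of the clipped function are $O((1+u^2+u'^2)|u-u'|)$, uniformly in $R$. Dominated convergence in (IV.1) shows that the mean of $\omega$ still exceeds $2\rho_G$ for large $R$. Apply Theorem IV.2. ∎

## V. Evaluating the Threshold and Comparisons with Other Results

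We obtain numerical bounds from one explicit scheme and one Fourier inequality.

**Theorem V.1.**
$$0.2437<\frac{7+12\sqrt2}{24}-\frac{1092\sqrt2-37}{2880\ln2}\le\rho_{\rm cont}<0.2489 .$$

**Proof.** For the lower bound, let $X=\sum_{j\ge1}2^{-j/2}B_j$ with independent fair bits $B_j$, and reveal $B_j$ at time $j\ln\sqrt2$. For each $T$, truncating the series gives finite schemes whose values converge to the value of this one.

The odd and even terms sum to uniform variables on $[0,\sqrt2]$ and $[0,1]$. So $D_0$ has the law of $D=\sqrt2\Delta_1+\Delta_2$, where the $\Delta_i$ are independent with density $(1-|u|)_+$. The law of $e^sD_s$ has period $\ln\sqrt2$ in $s$. Theorem IV.3 gives
$$\rho_{\rm cont}\ge\frac1{\ln2}\int_{1/\sqrt2}^1E\psi(D/t)\,\frac{dt}t .$$

Apply the identity $Ef''(x+a\Delta_i)=a^{-2}[f(x+a)-2f(x)+f(x-a)]$ twice. With $b_0=-2$ and $b_{\pm1}=1$, this yields
$$E(D-t)_+=\frac1{240}\sum_{i,j=-1}^1b_ib_j\,(i\sqrt2+j-t)_+^5 .$$
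Since $tE\psi(D/t)=2ED_+-4E(D-t)_+$, on the range of integration we have
$$E\psi(D/t)=\frac{25\sqrt2-1-(1+\sqrt2-t)^5+2(\sqrt2-t)^5+2(1-t)^5}{60\,t}.$$
Integration gives the stated constant, which equals $0.243702\ldots$.

For the upper bound, take schemes of value at least $V(T)-1$, and put
$$f_j^T=\frac1T\int_0^TF_s(j\pi e^s/3)\,ds .$$
By (III.1), $F_s(\xi e^{s+a})\le F_{s+a}(\xi e^{s+a})$ for $0\le a<T-s$. Taking $a=\ln(1+1/j)$ gives $f_{j+1}^T\le f_j^T+(\ln2)/T$ for $j\ge1$. Along a subsequence $T\to\infty$, these numbers converge to limits $1=f_0\ge f_1\ge\dots\ge0$.

The 6-periodic extension of $\psi|_{[-3,3]}$ is everywhere at least $\psi$. It equals $\sum_{j\ge0}\alpha_j\cos(j\pi u/3)$, where
$$\alpha_0=\frac16,\qquad\alpha_j=\frac6{\pi^2j^2}\Big(2\cos\frac{j\pi}3-1-(-1)^j\Big).$$
Hence $2\rho_{\rm cont}\le\sum\alpha_jf_j$.

Let $S_j=\sum_{i\le j}\alpha_i$. Choose $\vartheta\in(0,\pi)$ with $\cos\vartheta=-0.9185$, and let $d_j=1+2\sum_{i=1}^j\cos i\vartheta$. For $0<r<1$, the weights $q_j=r^jf_j-r^{j+1}f_{j+1}$ are nonnegative and sum to one. Also
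$$\sum_jq_jd_j=1+2\sum_{j\ge1}r^jf_j\cos j\vartheta\ge0,$$
because the middle expression is a limit of averages of the Poisson kernel. Summation by parts now gives
$$\sum_j\alpha_jr^jf_j=\sum_jq_jS_j\le\sup_j\,(S_j+0.331\,d_j).$$
The first four values, to five decimals, are as follows.

| $j$ | $S_j$ | $d_j$ | $S_j+0.331\,d_j$ |
|---|---|---|---|
| 0 | 0.16667 | 1 | 0.49767 |
| 1 | 0.77459 | −0.837 | 0.49755 |
| 2 | 0.31865 | 0.53757 | 0.49658 |
| 3 | 0.18355 | −0.15051 | 0.13373 |

For $j\ge1$, the coefficient $\alpha_j$ is positive only when $j$ is coprime to $6$. So for $j\ge4$,
$$S_j\le S_4+\frac6{\pi^2}\Big(\frac{\pi^2}9-1\Big)<0.129,\qquad|d_j|\le\frac1{\sin(\vartheta/2)}<1.022,$$
and $S_j+0.331\,d_j<0.47$. Letting $r\to1$ gives $2\rho_{\rm cont}<0.4977$. ∎

### A. Comparisons with Existing Results

The table places the new thresholds beside the earlier ones.

| Measurements | Threshold of $\ell_1$ minimization |
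|---|---|
| Gaussian intensities, recovery up to sign [6] | $\approx0.1185$ |
| Gaussian amplitudes, recovery up to sign [6] | $\approx0.2043$ |
| Gaussian linear [2]; best differentiable or Lipschitz | $\rho_G=0.2390\ldots$ |
| Best $\kappa$-Hölder, any fixed $\kappa<1$ | $>\rho_G$ |
| Best continuous | $\lim V(T)/(2T)\in(0.2437,\,0.2489)$ |
| Best expanding | $1/4$ |

Theorem III.4 is related to the nonlinear Dvoretzky theorem of Mendel and Naor [16], which finds approximately ultrametric subsets in spaces of large Hausdorff dimension. We need trees whose successive distances have ratio close to one. Hausdorff dimension cannot provide them: the image of the map in Theorem II.3 has dimension at least $m$, yet that map exceeds $\rho_{\rm cont}$. Fractal analog codes of a similar kind were studied for random channel noise in [17].

We do not have a closed form for $\rho_{\rm cont}$. The upper bounds rely on Ramsey's theorem and say little about moderate dimensions. As in [1, Theorem V.2], the guarantees concern the global minimizer of a nonconvex program, and we do not claim an efficient algorithm for finding it.
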